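\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\mes}{mes}

\title{\bf A Short Proof of the Existence of a Fading Mode in Neurooscillator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study two generalized Hutchinson equations with a large parameter, the first of which drives the second. Preobrazhenskaia and Zelenova showed that, under explicit constraints on the parameters, the driven equation has a solution which, on a logarithmic scale, follows the limiting relay solution over any finite interval, and which fades if a certain constant $d_*$ is negative. Their proof matches asymptotic expansions at the corners of the relay solution. We prove the same theorem without expansions. Closeness on finite intervals follows from dominated convergence. The constant $d_*$ appears when the driving equation is integrated over its period. Fading then follows by comparison with one explicit function.
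\end{abstract}

\bigskip

\textbf{Keywords:} delay-differential equation, generalized Hutchinson equation, relay equation, fading neurooscillator, large parameter.

\section{Introduction}

Delay equations with a large parameter are a common phenomenological description of spiking neurons \cite{umn}. As the parameter grows, their nonlinearities approach step functions, and the resulting relay equations can be integrated explicitly. One then has to decide which properties of the relay solution are shared by the smooth model. We address this question for the fading mode, in which a neuron produces several high spikes and then falls silent.

In the model of \cite{PZ}, the normalized membrane potentials $u,v>0$ of two neurons satisfy
\begin{equation}\label{system}
\dot u=\lambda f_\alpha(u(t-1))u,\qquad
\dot v=\lambda\big(f_\beta(v(t-h))+g(u(t))\big)v.
\end{equation}
Here $\lambda\gg1$, the numbers $\alpha,\beta,\xi,\eta,h$ are positive, and the functions $f_\alpha,f_\beta,g\in C^1[0,+\infty)$ are such that, for $\gamma=\alpha,\beta$,
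\begin{equation}\label{cond}
\begin{gathered}
f_\gamma(0)=1,\quad f_\gamma(+\infty)=-\gamma,\quad g(0)=-\eta,\quad g(+\infty)=\xi,\\
f_\gamma'(u),\ g'(u)=O(u^{-2})\ \text{ as } u\to+\infty.
\end{gathered}
\end{equation}
The conditions on second derivatives imposed in \cite{PZ} will not be needed.

In the work \cite{hutch}, Kolesov, Mishchenko and Rozov found a relaxation cycle of the first equation in (\ref{system}). The fading mode for the relay version of the second equation was described by Zelenova \cite{Z}. In the work \cite{PZ}, Preobrazhenskaia and Zelenova carried it over to the smooth equation. Theirs is the only proof known to us. It starts from a five-piece expansion of the cycle, introduces special functions for the corners of the relay solution, and matches the expansions interval by interval. Explicit calculations near the corners are also used to smooth other relay equations with periodic coefficients \cite{IS}.

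Our purpose is to give a simpler proof of the main theorem of \cite{PZ} (Theorem~3.3 there, Theorem~\ref{th_main} below) under the same constraints on the parameters. The only result on delay equations that we quote is the existence and convergence of the driving cycle, which is needed to pose the problem.

\section{Formulation of the problem}

Put $t^*=(\alpha+1)/\alpha$ and $T^*=(\alpha+1)t^*$. Let $x^*$ be the $T^*$-periodic function given by
$$
x^*(t)=\begin{cases}
t,& t\in[0,1],\\
-\alpha(t-t^*),& t\in[1,t^*+1],\\
t-T^*,& t\in[t^*+1,T^*].
\end{cases}
$$
It is positive on $(0,t^*)$ and negative on $(t^*,T^*)$. The substitution $u=e^{\lambda x}$ turns the first equation of (\ref{system}) into
\begin{equation}\label{eq_x}
\dot x=f_\alpha(e^{\lambda x(t-1)}).
\end{equation}
By \cite{hutch}, for all large $\lambda$ this equation has a solution $x^*_\lambda$ of period $T^*_\lambda$ such that
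\begin{equation}\label{cycle}
T^*_\lambda\to T^*,\qquad \max_{t\in[0,T^*_\lambda]}|x^*_\lambda(t)-x^*(t)|\to0\quad\text{as }\lambda\to+\infty.
\end{equation}
(For this we take $f_\alpha$ as in \cite{hutch,PZ}, that is, smooth and with $uf_\alpha''(u)=O(u^{-2})$; our own arguments use only (\ref{cond})--(\ref{cycle}).) By periodicity, $x^*_\lambda\to x^*$ uniformly on every bounded interval.

With this cycle as the driver and $v=e^{\lambda y}$, the second equation of (\ref{system}) becomes
\begin{equation}\label{eq_y}
\dot y=f_\beta(e^{\lambda y(t-h)})+g(e^{\lambda x^*_\lambda(t)}).
\end{equation}
The potential $v$ fades precisely when $y(t)\to-\infty$ as $t\to+\infty$.

\section{Main result}

The relay equation corresponding to (\ref{eq_y}) is
\begin{equation}\label{eq_rele}
\dot y=F(y(t-h))+G(x^*(t)),
\end{equation}
$$
F(x)=\begin{cases}1,&x\leqslant0,\\-\beta,&x>0,\end{cases}\qquad
G(x)=\begin{cases}-\eta,&x\leqslant0,\\ \xi,&x>0.\end{cases}
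$$
For both (\ref{eq_y}) and (\ref{eq_rele}), integration by steps assigns to each initial function in $C[-h,0]$ a unique solution on $[-h,+\infty)$.

Fix $n\in\mathbb N$. The constraints of \cite{PZ} are
\begin{equation}\label{eta}
\eta=1+\frac{1+\xi}{\alpha},
\end{equation}
\begin{equation}\label{param}
\begin{gathered}
0<d<(1+\xi)t^*,\qquad \beta>\max\Big\{\frac{1+\xi}{n(1+\alpha)}-1,\,0\Big\},\\
(n-1)T^*+\frac{d}{1+\xi}<h<nT^*+\frac{d}{1+\xi}.
\end{gathered}
\end{equation}
Let $y^*$ be the solution of (\ref{eq_rele}) with a negative initial function $\varphi\in C[-h,0]$ such that $\varphi(0)=-d$. For $0\leqslant t\leqslant h+d/(1+\xi)$ it coincides with
$$
p^*(t)=-d+\int_0^t\big(1+G(x^*(s))\big)\,ds.
$$
By (\ref{eta}), the function $p^*$ rises with slope $1+\xi$ for a time $t^*$ and falls with slope $-(1+\xi)/\alpha$ for a time $\alpha t^*$. It is therefore $T^*$-periodic.

Following \cite{PZ}, set
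$$
\Phi(u)=(\eta+\xi)f_\alpha(u)+(1+\alpha)g(u),\qquad
d_*=\frac1\alpha\int_0^{+\infty}\frac{\Phi(u)+\alpha+1}{u}\,du.
$$
Condition (\ref{eta}) gives $\Phi(0)=\Phi(+\infty)=-(\alpha+1)$. Hence, by (\ref{cond}), the function $\Psi(s)=\Phi(e^s)+\alpha+1$ satisfies
\begin{equation}\label{Psi}
|\Psi(s)|\leqslant Ce^{-|s|},\qquad \int_{-\infty}^{+\infty}\Psi(s)\,ds=\alpha d_*.
\end{equation}

\begin{theorem}\label{th_main}
In the setting of Section 2, assume (\ref{eta}) and (\ref{param}). Then there are a number $\lambda_0$ and solutions $y^*_\lambda$, $\lambda>\lambda_0$, of equation (\ref{eq_y}) such that
$$
\lim_{\lambda\to+\infty}\max_{t\in[0,t_0]}|y^*_\lambda(t)-y^*(t)|=0\quad\text{for every }t_0>0,
$$
and, if $d_*<0$,
$$
\lim_{t\to+\infty}y^*_\lambda(t)=-\infty\quad\text{for every }\lambda>\lambda_0.
$$
If $y^*$ has finitely many zeros, one can take for $y^*_\lambda$ the solution with initial function $\varphi$.
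\end{theorem}

The assumption $d_*<0$ includes the assumption $d_*<-\tilde d$, with a fixed $\tilde d>0$, made in \cite{PZ}.

The proof in \cite{PZ} takes as given a description of $y^*$, quoted from \cite{Z}, in which $y^*$ has finitely many zeros. For such $y^*$, the three lemmas of Sections \ref{s_finite}--\ref{s_fading} are the whole proof. We keep two ideas from \cite{PZ}: to separate the integral of $1+g$ from the delayed term, and to attribute fading to the drift of this integral, about $d_*/\lambda$ per period. What changes is how the drift is computed and how the delayed term is controlled.

The constraints (\ref{eta}), (\ref{param}) also admit exceptional parameters for which that description fails. For example, let $n=\alpha=\xi=d=1$, $\eta=3$, $\beta=1/2$, $h=2/3$. Then $y^*$ is positive exactly on $(1/2,5/2)$, equals $p^*-3$ for $t\geqslant19/6$, and vanishes at $t=6,10,14,\dots$. Such cases are not treated in \cite{PZ}. They are covered in Section~\ref{s_exc}, which makes our proof independent of \cite{Z}. That section also shows that the convention $F(0)=1$ affects $y^*$ only if $\beta=\xi$ and $h=nT^*$.

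\section{Proof of Theorem \ref{th_main}}

Condition (\ref{eta}) is assumed throughout. Conditions (\ref{param}) are used only in Section~\ref{s_exc}.

\subsection{The behavior of the solution on a finite interval}\label{s_finite}

We begin with a standard passage to the limit by steps; a similar argument appears, for example, in \cite{ZSL}.

\begin{lemma}\label{lem_conv}
Let $y$ be a solution of (\ref{eq_rele}) whose zeros in $[-h,+\infty)$ form a set of measure zero. Let $y_\lambda$ be the solution of (\ref{eq_y}) with the same initial function. Then $y_\lambda\to y$ uniformly on bounded intervals as $\lambda\to+\infty$. In the same sense, solutions of (\ref{eq_rele}) converge to $y$ if their initial functions converge uniformly to that of $y$.
\end{lemma}

\begin{proof}
Suppose that $y_\lambda\to y$ uniformly on $[-h,kh]$, which is true for $k=0$. For $t\in[0,(k+1)h]$,
\begin{multline*}
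|y_\lambda(t)-y(t)|\leqslant|y_\lambda(0)-y(0)|+\int_{-h}^{kh}\big|f_\beta(e^{\lambda y_\lambda(s)})-F(y(s))\big|\,ds\\
+\int_0^{(k+1)h}\big|g(e^{\lambda x^*_\lambda(s)})-G(x^*(s))\big|\,ds.
\end{multline*}
The integrands are bounded uniformly in $\lambda$. The first tends to zero wherever $y(s)\ne0$, and the second wherever $x^*(s)\neq0$. By dominated convergence the right-hand side tends to zero, which completes the induction. The last assertion is proved in the same way, with $F$ in place of $f_\beta(e^{\lambda\,\cdot})$ and without the second integral.
\end{proof}

\subsection{The drift over one period}\label{s_drift}

\begin{lemma}\label{lem_drift}
Let $D_\lambda=\int_0^{T^*_\lambda}\big(1+g(e^{\lambda x^*_\lambda(t)})\big)\,dt$. Then $\lambda D_\lambda\to d_*$ as $\lambda\to+\infty$.
\end{lemma}

\begin{proof}
By the definition of $\Psi$ and equation (\ref{eq_x}),
$$
\Psi(\lambda x^*_\lambda(t))=(\eta+\xi)\,\dot x^*_\lambda(t+1)+(1+\alpha)\big(1+g(e^{\lambda x^*_\lambda(t)})\big).
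$$
The derivative of a periodic function has zero mean. So for any $\sigma$ we have the exact identity
\begin{equation}\label{identity}
(1+\alpha)\lambda D_\lambda=\lambda\int_{-\sigma}^{T^*_\lambda-\sigma}\Psi(\lambda x^*_\lambda(t))\,dt.
\end{equation}
Take $\sigma=\frac12\min\{\alpha,1/\alpha\}$, $I_0=[-\sigma,\sigma]$ and $I_1=[t^*-\sigma,t^*+\sigma]$. On the rest of the interval of integration, (\ref{cycle}) gives $|x^*_\lambda|\geqslant c>0$ for large $\lambda$. By (\ref{Psi}), this part contributes $O(\lambda e^{-c\lambda})$.

The function $x^*(t-1)$ is negative on $I_0$ and positive on $I_1$. Hence, by (\ref{eq_x}), $\dot x^*_\lambda\to1$ uniformly on $I_0$ and $\dot x^*_\lambda\to-\alpha$ uniformly on $I_1$. On each $I_j$ we can therefore substitute $s=\lambda x^*_\lambda(t)$. Since $x^*$ changes sign on $I_j$, the range of $s$ expands to the whole line. Dominated convergence and (\ref{Psi}) give
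$$
\lambda\int_{I_j}\Psi(\lambda x^*_\lambda(t))\,dt=\int_{\lambda x^*_\lambda(I_j)}\frac{\Psi(s)\,ds}{|\dot x^*_\lambda(t(s))|}\ \longrightarrow\
\begin{cases}\alpha d_*,&j=0,\\ d_*,&j=1.\end{cases}
$$
Thus the right-hand side of (\ref{identity}) tends to $(1+\alpha)d_*$.
\end{proof}

\subsection{The behavior of the solution as $t\to+\infty$}\label{s_fading}

\begin{lemma}\label{lem_fade}
Let $d_*<0$, and let $y$ be a solution of (\ref{eq_rele}) with finitely many zeros in $[-h,+\infty)$. Then, for all large $\lambda$, the solution $y_\lambda$ of (\ref{eq_y}) with the same initial function tends to $-\infty$ as $t\to+\infty$.
\end{lemma}

\begin{proof}
For large $t$ the sign of $y$ is constant. If it were positive, $y-p^*$ would eventually decrease at the rate $1+\beta$, which is impossible because $p^*$ is bounded. So $y$ is eventually negative, $y-p^*$ is eventually constant, and $y$ is eventually periodic. Hence there are $\theta,\nu>0$ such that $y\leqslant-2\nu$ on $[\theta-h,+\infty)$.

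For $t\geqslant\theta$ define
$$
\bar y_\lambda(t)=y_\lambda(\theta)+\int_\theta^t\big(1+\lambda^{-2}+g(e^{\lambda x^*_\lambda(s)})\big)\,ds.
$$
For these $t$ we have $\dot y=1+G(x^*)$. So $\bar y_\lambda\to y$ uniformly on $[\theta,\theta+2T^*]$, by Lemma~\ref{lem_conv} and dominated convergence. Together with Lemmas \ref{lem_conv} and \ref{lem_drift} and the estimate $f_\beta(u)=1+O(u)$, this shows that for all large $\lambda$:
\begin{enumerate}
\item[(i)] $y_\lambda\leqslant-\nu$ on $[\theta-h,\theta]$, and $\bar y_\lambda\leqslant-\nu$ on $[\theta,\theta+T^*_\lambda]$;
\item[(ii)] $\bar y_\lambda(t+T^*_\lambda)-\bar y_\lambda(t)=D_\lambda+\lambda^{-2}T^*_\lambda<0$ for all $t\geqslant\theta$;
\item[(iii)] $f_\beta(e^{\lambda x})\leqslant1+\lambda^{-2}$ for all $x\leqslant-\nu$.
\end{enumerate}
Fix such a $\lambda$. By (i) and (ii), $\bar y_\lambda\leqslant-\nu$ on $[\theta,+\infty)$ and $\bar y_\lambda(t)\to-\infty$.

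Suppose that $y_\lambda\leqslant-\nu$ on $[\theta-h,\theta+kh]$, which is true for $k=0$. Then (iii) gives $\dot y_\lambda\leqslant\dot{\bar y}_\lambda$ on $[\theta,\theta+(k+1)h]$, and so $y_\lambda\leqslant\bar y_\lambda\leqslant-\nu$ there. By induction, $y_\lambda\leqslant\bar y_\lambda$ for all $t\geqslant\theta$.
\end{proof}

Lemmas \ref{lem_conv} and \ref{lem_fade} with $y=y^*$ prove Theorem~\ref{th_main} whenever $y^*$ has finitely many zeros.

\subsection{Exceptional values of the parameters}\label{s_exc}

The remaining cases reduce to the one just treated by a change of the initial function. The following lemma concerns the relay equation alone.

\begin{lemma}\label{lem_exc}
Under (\ref{eta}) and (\ref{param}), there are solutions $y_j$ of (\ref{eq_rele}), each with finitely many zeros in $[-h,+\infty)$, that converge to $y^*$ uniformly on bounded subintervals of $[0,+\infty)$.
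\end{lemma}

\begin{proof}
Put $a=1+\xi$, $b=1+\beta$, $M=at^*-d$, $t_k=t^*+(k-1)T^*$ and $\kappa=(1+\alpha)b/a$. By (\ref{param}), $n\kappa>1$. The function $P=M-p^*\geqslant0$ equals $a(t_k-t)$ on $[t_k-t^*,t_k]$ and $a(t-t_k)/\alpha$ on $[t_k,t_k+\alpha t^*]$. For $t\geqslant0$, equation (\ref{eq_rele}) reads
\begin{equation}\label{z}
y^*=z-P,\qquad z(t)=M-b\mes\{s\in[-h,t-h]:y^*(s)>0\}.
\end{equation}
The function $z$ is nonincreasing. Integration by steps shows that $y^*$ is piecewise linear for $t\geqslant0$. Its slope is $a$ or $a-b$ where $P$ decreases, and is negative where $P$ increases.

If $a\ne b$, the zeros of $y^*$ are thus isolated, and there are finitely many of them as soon as $z$ takes a negative value. Moreover, $y^*$ depends continuously on $d$ by Lemma~\ref{lem_conv}, and the inequalities (\ref{param}) are strict. So for $a\neq b$ it suffices to show that, with the other parameters fixed, $z\geqslant0$ on $[0,+\infty)$ for at most countably many $d$.

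1. Let $b>a$ and $z\geqslant0$. Then $y^*(t^*)=z(t^*)\geqslant0$. If this value were positive, the last zero $l$ of $y^*$ before $t^*$ would give
$$
z(t^*+h)\leqslant z(l)-b(t^*-l)=(a-b)(t^*-l)<0.
$$
Hence $y^*(t^*)=0$. On $[0,t^*]$ we have $y^*(t)=Y(t-d/a)$, where $Y(t)=at$ for $t\leqslant0$ and $\dot Y=F(Y(t-h))+\xi$ for $t>0$. The function $Y$ does not depend on $d$ and is piecewise linear with nonzero slopes. So $Y(t^*-d/a)=0$ for at most countably many $d$.

2. Let $b<a$ and $z\geqslant0$. Now $y^*$ strictly increases where $P$ decreases, and $y^*(kT^*)\leqslant-d$. So the set $\{y^*>0\}$ consists of one interval $(l_k,r_k)\ni t_k$ for each $k$ with $z(t_k)>0$, beginning with $k=1$. At the endpoints $z=P$, so the lengths $w_k=r_k-l_k$ satisfy
\begin{equation}\label{width}
aw_k=z(l_k)+\alpha z(r_k),\qquad bw_k\geqslant\kappa z(r_k)>0.
\end{equation}
Since $z(+\infty)\geqslant0$, formula (\ref{z}) gives
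\begin{equation}\label{tail}
z(t)\geqslant b\mes\{s>t-h:y^*(s)>0\},\qquad \sum_k w_k\leqslant M/b.
\end{equation}
We now argue as in the oscillation test of Ladas, Lakshmikantham and Papadakis \cite{LLP}. Whenever $r_{k+n-1}$ exists,
\begin{equation}\label{long}
r_{k+n-1}-l_k>h,
\end{equation}
for otherwise (\ref{tail}) and (\ref{width}) would give
$$
z(r_{k+n-1})\geqslant b(w_k+\dots+w_{k+n-1})\geqslant n\kappa\, z(r_{k+n-1})>z(r_{k+n-1}).
$$
If there were infinitely many intervals, then $w_k\to0$ and $r_{k+n-1}-l_k\to(n-1)T^*<h$, contrary to (\ref{long}). So their number $N$ is finite, and $z(t_{N+1})=0$. By (\ref{tail}), $t_{N+1}-h\geqslant r_N>t_N$. Hence $h<T^*$ and $n=1$.

It follows that $w_k>h$ and $\sum w_k\leqslant M/b<(1+\alpha)M/a<T^*$. Also $l_{k+1}\geqslant l_k+T^*$, because $l_k=t_k-z(l_k)/a$. So $r_k+h<l_k+w_k+w_{k+1}<l_{k+1}$ for $k<N$. Put $z_k=M-b(w_1+\dots+w_{k-1})$. Then (\ref{z}) gives $z(l_k)=z_k$ and $z(r_k)=z_{k+1}+bh$, and (\ref{width}) becomes
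$$
(a-b)z_k=(a+\alpha b)z_{k+1}+\alpha b^2h,\quad k=1,\dots,N,\qquad z_{N+1}=0.
$$
Thus $N$ determines $z_1=M$, and only countably many $d$ are possible.

3. Let $b=a$, and put $l=d/a$. Then $y^*$ does not decrease on $[0,t^*]$, so it is positive on $(l,t^*]$ and slightly beyond. Hence $z=M$ on $[0,l+h]$, $z(t)=a(t^*+h-t)$ on $[l+h,t^*+h]$, and $z<0$ afterwards. So $y^*$ itself has finitely many zeros unless $z=P$ on an interval. This requires $t^*+h=t_k$ for some $k$, that is, $h=nT^*$.

In that case $y^*\leqslant0$ on $[h-2\varepsilon,+\infty)$ for small $\varepsilon>0$. Take the initial function $-d(t+\varepsilon)(t+2\varepsilon)/(2\varepsilon^2)$, which is positive exactly on $(-2\varepsilon,-\varepsilon)$. The corresponding solution equals $y^*$ on $[0,h-2\varepsilon]$ and
$$
y^*(t)-b\min\{t-h+2\varepsilon,\ \varepsilon\}<0\quad\text{for }t>h-2\varepsilon.
$$
Indeed, this function is positive at the same points $t\geqslant0$ as $y^*$, and so it satisfies (\ref{eq_rele}). It has finitely many zeros and differs from $y^*$ by at most $b\varepsilon$ for $t\geqslant0$.
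\end{proof}

To finish, let $y_{j,\lambda}$ be the solution of (\ref{eq_y}) with the same initial function as $y_j$. By Lemmas \ref{lem_conv} and \ref{lem_fade}, there are numbers $\Lambda_1<\Lambda_2<\dots$, tending to $+\infty$, such that for $\lambda\geqslant\Lambda_j$ we have $|y_{j,\lambda}-y_j|\leqslant1/j$ on $[0,j]$ and, if $d_*<0$, also $y_{j,\lambda}(t)\to-\infty$. Set $\lambda_0=\Lambda_1$ and $y^*_\lambda=y_{j,\lambda}$ for $\Lambda_j\leqslant\lambda<\Lambda_{j+1}$. This family satisfies both limit relations, and Theorem~\ref{th_main} is proved. \qed

\section{Conclusion}

Under the constraints (\ref{eta}), (\ref{param}) and for $d_*<0$, Theorem~\ref{th_main} gives a potential $v=e^{\lambda y^*_\lambda}$ that follows the relay spikes on a logarithmic scale and then tends to zero. The shape of the solution near its corners plays no part in the proof, and we do not compute it. The only quantity needed to order $1/\lambda$ is the drift $D_\lambda$, which identity (\ref{identity}) reduces to the two zeros of the driving cycle.

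The same quantity explains the sign condition. If a solution of (\ref{eq_y}) tends to $-\infty$, then the delayed term tends to $1$, so $y(t+T^*_\lambda)-y(t)\to D_\lambda$ and necessarily $D_\lambda\leqslant0$. By Lemma~\ref{lem_drift}, no solution fades when $d_*>0$ and $\lambda$ is large. Our argument does not decide whether fading occurs for $d_*=0$.

\end{document}
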